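# An inertial separation algorithm for the split feasibility problem with multiple output sets and a demicontractive fixed-point problem, without bounded subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the consistent split feasibility problem with multiple output sets, coupled with the fixed-point problem of a demicontractive mapping $S$ for which $I-S$ is demiclosed at zero. Gebregiorgis, Kumam and Sitthithakerngkiet obtained strong convergence when the constraint functions are strongly convex and their subdifferentials are bounded on bounded sets. We give a new algorithm that converges strongly to the same solution under much weaker conditions. The constraint functions may be nonconvex, discontinuous and infinite-valued, provided that their sublevel sets at positive levels are closed, convex and have interior points. Each iteration uses one separating direction per set and no projection, and the constraints need not have a common interior point. For lower semicontinuous convex functions, our condition means continuity at one point of the domain. If this fails, and the function has bounded sublevel sets in a separable space of dimension at least two, then no method based on values and affine minorants, even a randomized one, can handle all its translates. We also show that the earlier algorithm can fail when its boundedness assumption is deleted.

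**Keywords:** Split feasibility problem with multiple output sets; Fixed point; Demicontractive; Separation oracle; Quasiconvex; Viscosity

## 1 Introduction

Throughout, $H$ is a real Hilbert space. Consider a closed convex set $D\subset H$ and a mapping $S:D\to H$ whose fixed point set $\operatorname{Fix}(S)$ is nonempty. Recall that $S$ is

(a) quasi-nonexpansive if $\|Sx-z\|\le\|x-z\|$ for all $x\in D$ and $z\in\operatorname{Fix}(S)$;

(b) $\kappa$-demicontractive, where $\kappa\in[0,1)$, if for all such $x$ and $z$,
$$\|Sx-z\|^2\le\|x-z\|^2+\kappa\|x-Sx\|^2 .$$

Class (a) is the case $\kappa=0$ of class (b), and the inequality in (b) is equivalent to
$$\langle x-Sx,\,x-z\rangle\ge\tfrac{1-\kappa}{2}\|x-Sx\|^2. \tag{1}$$

The split feasibility problem of Censor and Elfving [5] asks for a point of one convex set that a given linear operator sends into another. Its version with multiple output sets [22] involves Hilbert spaces $H_j$, bounded linear operators $T_j:H\to H_j$, and closed convex sets $C\subset H$ and $Q_{jk}\subset H_j$, where $1\le j\le p$ and $1\le k\le r_j$. With a fixed-point constraint added, the task is to find an element of
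$$\Omega:=\{x\in C\cap\operatorname{Fix}(S):\ T_jx\in Q_{jk}\text{ for all }j,k\}. \tag{2}$$

Byrne's CQ algorithm [4] projects onto the constraint sets. To avoid these projections, Yang [24] described the sets by convex inequalities, here
$$C=\{x:c(x)\le0\},\qquad Q_{jk}=\{y:q_{jk}(y)\le0\}, \tag{3}$$
and projected onto half-spaces built from subgradients. Hilbert space versions of this relaxation, such as [16], assume that the subdifferentials are bounded on bounded sets.

In 2024, building on Berinde [3] and on the Fermat–Torricelli approach of Reich and Tuyen [23], Gebregiorgis, Kumam and Sitthithakerngkiet [10] studied the iteration
$$\begin{aligned}
y_n&=t_n+\theta_n(t_n-t_{n-1}),\\
g_n&=\sum_{j,k}\beta_{jk}T_j^*\operatorname{sgn}\big(T_jy_n-P_{Q^n_{jk}}T_jy_n\big),\\
w_n&=(1-\delta_n)\Big(y_n-\hat\rho_n\frac{\sum_{j,k}\beta_{jk}\operatorname{dist}(T_jy_n,Q_{jk}^n)}{\max\{\hat\tau,\|g_n\|\}^2}\,g_n\Big)+\delta_nS_\lambda y_n,\\
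t_{n+1}&=\sigma_n\nu(t_n)+(1-\sigma_n-\gamma_n)y_n+\gamma_nP_{C^n}w_n .
\end{aligned}\tag{4}$$
Here $\operatorname{sgn}x=x/\|x\|$, $\operatorname{sgn}0=0$, $S_\lambda=(1-\lambda)I+\lambda S$, and $\nu$ is a contraction. The sets $C^n$ and $Q^n_{jk}$ are the balls defined by quadratic minorants of $c$ at $y_n$ and of $q_{jk}$ at $T_jy_n$. Their Theorem 6 gives strong convergence to $t^*=P_\Omega\nu(t^*)$, for suitable parameters, when $\Omega\ne\emptyset$ and $I-S$ is demiclosed at zero. It requires $c$ and all $q_{jk}$ to be strongly convex and everywhere subdifferentiable, with subdifferentials that are bounded on bounded sets.

These requirements exclude a Kullback–Leibler constraint, even in finite dimensions. They also exclude a set for which only a separating direction can be computed. Moreover, (4) evaluates $S$ at points that may lie outside $C$, although the theorem is stated for $S:C\to C$.

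Several earlier results weaken requirements of this kind. Quasiconvex constraints are treated in [6, 20] under Hölder conditions. The strongly convergent method of Bauschke, Chen and Wang [1] covers subgradient projectors without demiclosedness, but it needs cuts of known positive depth and projects onto polyhedra with a growing number of constraints. The recent framework [8] is based on Bregman projections onto the sets.

The closest technique to ours is the normalized step of preset length, due to Polyak [21]; see also Kiwiel [13]. It needs no Lipschitz bound. When only separating directions are known, however, it needs an interior point of the whole feasible set, as do the overrelaxed methods in [14]. The set (2) may have no interior even if every individual set is a ball.

This paper replaces the requirements of [10] by an interior condition on each constraint separately. Its contributions are the following.

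- If $\Omega\neq\emptyset$ and $I-S$ is demiclosed at zero, we obtain strong convergence to $t^*$ whenever the positive sublevel sets of the constraint functions are closed, convex and have interior points (Theorem 7). In particular, arbitrary closed convex sets with interior points are allowed, with arbitrary separating directions.
- The algorithm has fixed memory and needs neither $\kappa$ nor $\|T_j\|$. If $C$ has an interior point, $S$ and $\nu$ need only be defined on $C$.
- If all the sets have interior points, a specific choice of steps gives exactly feasible points of the individual sets, with residual $O(\ln m/\sqrt m)$, within $2m$ iterations (Theorem 8).
- For convex functions with bounded sublevel sets in separable spaces of dimension at least two, the interior condition is necessary for any method that must handle all translates of the function (Theorem 9).
- Iteration (4) can stay away from $\Omega$ when only the boundedness assumption is deleted (Example 1), so a change of algorithm is needed.

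Section 2 contains the definitions and auxiliary lemmas. Section 3 presents the algorithm and the three theorems. Section 4 gives examples, and Section 5 concludes.

## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence, $B(w,\varrho)$ for a closed ball, and $\{q\le\varepsilon\}$ for a sublevel set. The letter $X$ denotes a real Hilbert space. Standard facts of convex analysis can be found in [2]. The projection onto a nonempty closed convex set $K$ satisfies
$$\langle x-P_Kx,\,z-P_Kx\rangle\le0\qquad(z\in K). \tag{5}$$
By (1), the fixed point set of a demicontractive mapping is the intersection of $D$ with a family of closed half-spaces. It is therefore closed and convex.

**Definition 1** The mapping $I-S$ is *demiclosed at zero* if $x_n\in D$, $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ imply $Sx=x$.

**Definition 2** A function $q:X\to(-\infty,+\infty]$ with $\{q\le0\}\neq\emptyset$ is *solid* if, for every $\varepsilon>0$, the set $\{q\le\varepsilon\}$ is closed, convex and has nonempty interior.

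The set $\{q\le0\}$ is then closed and convex, but its interior may be empty.

**Definition 3** If $q(y)>0$, let $N_q(y)$ be the set of unit vectors $d$ such that
$$\langle d,\,y-z\rangle\ge0\quad\text{whenever}\quad q(z)<\min\{q(y),1\}. \tag{6}$$
If $q(y)\le0$, put $N_q(y)=\{0\}$. We call the elements of $N_q(y)$ *separating directions*.

Apart from the truncation at level $1$, these are the normalized quasi-subgradients of [11, 13].

**Lemma 1** *Let $q:X\to(-\infty,+\infty]$ satisfy $\{q\le0\}\ne\emptyset$.*

(i) *If $q$ is solid, then $N_q(y)\neq\emptyset$ for every $y$.*

(ii) *If $q$ is convex and lower semicontinuous, then it is solid if and only if it is finite and continuous at some point. Moreover, $\operatorname{sgn}\xi\in N_q(y)$ whenever $q(y)>0$ and $\xi\in\partial q(y)$.*

(iii) *If $q$ is real-valued, continuous and quasiconvex, then it is solid.*

(iv) *If $q$ equals $0$ on a closed convex set $K$ with nonempty interior and $+\infty$ elsewhere, then it is solid. For $y\notin K$, the set $N_q(y)$ consists of all unit vectors $d$ with $\langle d,y-z\rangle\ge0$ for $z\in K$.*

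*Proof* For (i), let $q(y)>0$. The set $\{q<\min\{q(y),1\}\}$ is convex, has an interior point and does not contain $y$, so the separation theorem applies.

For (ii), suppose that $q\le M$ on a ball $B$, where $M>0$, and let $q(z)\le0$. Then $q\le sM$ on $(1-s)z+sB$ for $0<s<1$, so $q$ is solid. Conversely, a convex function that is bounded above on a ball is continuous at its centre. The subgradient inequality gives both $\xi\ne0$ and (6).

Statements (iii) and (iv) follow from the definitions. □

The next lemma is a perturbed form of Polyak's argument [21]. Shrinking a set towards an interior ball is also used with separation oracles in [9]. Here the ball appears only in the proof.

**Lemma 2** *Let $K\subset X$ be closed and convex with nonempty interior. Let $\rho_n>0$ satisfy $\rho_n\to0$ and $\sum\rho_n=\infty$. Let $\{x_n\}$ be bounded, $x_n'-x_n\to0$, $\|d_n\|\le1$, and*
$$x_{n+1}=x_n-\rho_nd_n+o(\rho_n).$$
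*Suppose that whenever $x_n'\notin K$, we have $\|d_n\|=1$ and $\langle d_n,x_n'-z\rangle\ge0$ for all $z\in K$. Then $\operatorname{dist}(x_n,K)\to0$.*

*Proof* Choose $B(w,\varrho)\subset K$ and $s\in(0,1)$. Put $K_s=(1-s)K+sw$ and $\phi_n=\operatorname{dist}(x_n,K_s)$. By convexity, $K_s+B(0,s\varrho)\subset K$.

Suppose that $x_n'\notin K$, and let $z_n=P_{K_s}x_n$. Since $z_n+s\varrho d_n\in K$, we have $\langle d_n,x_n'-z_n\rangle\ge s\varrho$. Hence, if $n$ is large,
$$\phi_{n+1}^2\le\|x_{n+1}-z_n\|^2\le\phi_n^2-2s\varrho\rho_n+o(\rho_n)\le\phi_n^2-s\varrho\rho_n. \tag{7}$$
If instead $x_n'\in K$, then $(1-s)x_n'+sw\in K_s$. Therefore
$$\phi_{n+1}\le\|x_{n+1}-x_n'\|+sR=sR+o(1),\qquad R:=\sup_n\|x_n'-w\|.$$

This second case occurs infinitely often, by (7) and $\sum\rho_n=\infty$. Between its late occurrences, $\phi_n$ decreases. Thus
$$\limsup_n\operatorname{dist}(x_n,K)\le\limsup_n\phi_n\le sR.$$
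Now let $s\to0$. □

We also use a variant of the sequence lemmas of Maingé [15] and of He and Yang [12].

**Lemma 3** *Let $\Phi_n\ge0$, $\sigma_n>0$, $\sigma_n\to0$ and $\sum\sigma_n=\infty$. Let $\{\Delta_n\}$ be bounded below, with $\Phi_{n+1}\le\Phi_n-\sigma_n\Delta_n$ for large $n$. Suppose that $\Phi_{n_l}\to0$ along every subsequence for which $\limsup_l\Delta_{n_l}\le0$. Then $\Phi_n\to0$.*

*Proof* Fix $\varepsilon>0$. By the last hypothesis, there is $\delta>0$ such that, for large $n$, $\Phi_n\ge\varepsilon$ implies $\Delta_n\ge\delta$. Since $\sum\sigma_n=\infty$, we have $\Phi_n<\varepsilon$ infinitely often. For large $n$, $\Phi_n<\varepsilon$ implies $\Phi_{n+1}\le2\varepsilon$, while $\Phi_n\ge\varepsilon$ implies $\Phi_{n+1}\le\Phi_n$. Hence $\limsup\Phi_n\le2\varepsilon$. □

A Borel subset $E$ of a separable Hilbert space is *Haar null* if some Borel probability measure vanishes on all translates of $E$.

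**Lemma 4** (see [17] and [7], respectively) *In a separable Hilbert space, every closed convex set with empty interior is Haar null, and every countable union of Haar null sets is Haar null.*

## 3 Main results

We study problem (2) with $\Omega\ne\emptyset$ and fixed weights $\beta_{jk}>0$, under the following assumptions.

(A1) The sets are given by (3), where $c$ and all $q_{jk}$ are solid.

(A2) At every point, one separating direction of each of these functions is available. The selection is arbitrary and may change from one call to the next.

(A3) Either $D=H$, or $D=C$ and $C$ has nonempty interior. The mapping $S:D\to H$ is $\kappa$-demicontractive, $I-S$ is demiclosed at zero, and $\nu:D\to H$ is a contraction with constant $\mu<1$.

(A4) The positive sequences $\sigma_n<1$, $\epsilon_n$, $\tau_n$ and $\rho_n$ satisfy:

(i) $\sigma_n\to0$, $\sum\sigma_n=\infty$ and $\epsilon_n/\sigma_n\to0$;

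(ii) $\sigma_n/\tau_n\to0$, $\tau_n/\rho_n\to0$ and $\rho_n^2/\sigma_n\to0$;

(iii) $\zeta_n:=\sigma_n/\sqrt{\tau_n\rho_n}$ is eventually nonincreasing.

Since $\Omega$ is closed and convex, the contraction $P_\Omega\nu:\Omega\to\Omega$ has a unique fixed point $t^*$.

*Remark 1* Every problem admitted in [10, Theorem 6] is covered. An everywhere subdifferentiable convex function is finite and lower semicontinuous, hence continuous, so Lemma 1 gives (A1) and (A2). If $c$ is also strongly convex and $C$ contains two points, then $c<0$ at their midpoint, and we may take $D=C$. If $C$ is a singleton, a mapping $S:C\to C$ imposes no constraint, and we may take $D=H$, $S=I$ and any constant $\nu$.

Condition (A4)(i) is the one used in [10]. Given such a sequence $\sigma_n$, let $\bar\sigma_n=\sup_{i\ge n}\sigma_i$. Then $\tau_n=\sigma_n\bar\sigma_n^{-1/6}$ and $\rho_n=\sigma_n\bar\sigma_n^{-1/3}$ satisfy (ii) and (iii).

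The algorithm keeps an auxiliary point $v_{jk}^n$ for each output set. Working with a variable in each space is familiar from split equality methods [18], and the normalized coupling below follows [10, 23]. The essential feature is that each variable is corrected by only one constraint function, with steps much longer than the coupling steps.

---

**Algorithm 1** An inertial separation algorithm for problem (2)

**Step 0.** Choose sequences satisfying (A4) and arbitrary points $t_0,t_1\in H$ and $v^1_{jk}\in H_j$. Set $n=1$.

**Step 1.** Choose $\theta_n\ge0$ with $\theta_n\|t_n-t_{n-1}\|\le\epsilon_n$, and put
$$y_n=t_n+\theta_n(t_n-t_{n-1}).$$

**Step 2.** If $y_n\in D$, put $u_n=\operatorname{sgn}(y_n-Sy_n)$ and $\nu_n=\nu(y_n)$. Otherwise, put $u_n=0$ and $\nu_n=t_1$.

**Step 3.** Take $\xi_n\in N_c(y_n)$ and $\eta^n_{jk}\in N_{q_{jk}}(v^n_{jk})$, and put
$$d^n_{jk}=\operatorname{sgn}(T_jy_n-v^n_{jk}).$$

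**Step 4.** Compute
$$v^{n+1}_{jk}=v^n_{jk}+\tau_n\beta_{jk}d^n_{jk}-\rho_n\eta^n_{jk}, \tag{8}$$
$$t_{n+1}=\sigma_n\nu_n+(1-\sigma_n)y_n-\tau_n\Big(u_n+\sum_{j,k}\beta_{jk}T_j^*d^n_{jk}\Big)-\rho_n\xi_n. \tag{9}$$

**Step 5.** Increase $n$ by one and go to Step 1.

---

In the analysis, $M$ denotes a positive constant that is independent of $n$ and may change from line to line. In the product Hilbert space $H\times\prod_{j,k}H_j$, put
$$\mathbf t_n=(t_n,(v^n_{jk})),\qquad \mathbf y_n=(y_n,(v^n_{jk})),\qquad \mathbf t^*=(t^*,(T_jt^*)).$$
Let $a_n=\|y_n-t^*\|$. For $y_n\in D$, define
$$b_n=\langle\nu(t^*)-t^*,\,y_n-t^*\rangle,\qquad
\Psi_n=\tfrac{1-\kappa}{2}\|y_n-Sy_n\|+\sum_{j,k}\beta_{jk}\|T_jy_n-v^n_{jk}\|.$$
For $y_n\notin D$, replace $\nu(t^*)$ by $t_1$ in $b_n$, and omit the first term of $\Psi_n$. In both cases $\|v^n_{jk}-T_jt^*\|\le\Psi_n/\beta_{jk}+\|T_j\|a_n$, and
$$|b_n|\le Ma_n,\qquad \|\mathbf t_n-\mathbf t^*\|\le M(a_n+\Psi_n)+\epsilon_n. \tag{10}$$

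**Lemma 5** *Let $\Omega\ne\emptyset$ and assume (A1)–(A4). There are numbers $\omega_n\to0$ such that, for large $n$,*
$$\|\mathbf t_{n+1}-\mathbf t^*\|^2\le\|\mathbf t_n-\mathbf t^*\|^2-\sigma_n\big[(1-\mu)a_n^2-2b_n-\omega_n\big]-2\tau_n\Psi_n. \tag{11}$$
*Moreover, $\{\mathbf t_n\}$ is bounded.*

*Proof* Equations (8) and (9) can be written as
$$\mathbf t_{n+1}=\mathbf y_n-\sigma_n\mathbf f_n-\tau_n\mathbf g_n-\rho_n\mathbf h_n,$$
where
$$\mathbf f_n=(y_n-\nu_n,0),\qquad
\mathbf g_n=\Big(u_n+\sum_{j,k}\beta_{jk}T_j^*d^n_{jk},\ (-\beta_{jk}d^n_{jk})\Big),\qquad
\mathbf h_n=(\xi_n,(\eta^n_{jk})).$$
The sequences $\mathbf g_n$ and $\mathbf h_n$ are bounded, and $\|\mathbf f_n\|\le M(1+a_n)$.

In both cases of Step 2,
$$\langle\mathbf f_n,\mathbf y_n-\mathbf t^*\rangle\ge(1-\mu)a_n^2-b_n.$$
By (1),
$$\langle\mathbf g_n,\mathbf y_n-\mathbf t^*\rangle=\langle u_n,y_n-t^*\rangle+\sum_{j,k}\beta_{jk}\langle d^n_{jk},T_jy_n-v^n_{jk}\rangle\ge\Psi_n.$$
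Since $c(t^*)\le0$ and $q_{jk}(T_jt^*)\le0$, condition (6) gives $\langle\mathbf h_n,\mathbf y_n-\mathbf t^*\rangle\ge0$. Finally, $\mathbf y_n$ and $\mathbf t_n$ differ only in the first component, so
$$\|\mathbf y_n-\mathbf t^*\|^2\le\|\mathbf t_n-\mathbf t^*\|^2+2\epsilon_na_n.$$

Expanding the square, we obtain
$$\begin{aligned}
\|\mathbf t_{n+1}-\mathbf t^*\|^2\le{}&\|\mathbf t_n-\mathbf t^*\|^2-2\sigma_n\big[(1-\mu)a_n^2-b_n\big]-2\tau_n\Psi_n\\
&+2\epsilon_na_n+M\big[\sigma_n^2(1+a_n^2)+\tau_n^2+\rho_n^2\big].
\end{aligned}$$
By (A4), the second line is at most $\sigma_n\omega_n(1+a_n^2)$, where $0\le\omega_n\to0$. This proves (11) as soon as $\omega_n\le1-\mu$.

For large $n$ we also have $\tau_n\ge\sigma_n$. The amount subtracted in (11) is then at least
$$\sigma_n\big[(1-\mu)a_n^2-Ma_n-1+2\Psi_n\big].$$
The bracket is bounded below. By (10), it is nonnegative whenever $\|\mathbf t_n-\mathbf t^*\|$ exceeds a fixed constant. Thus $\|\mathbf t_n-\mathbf t^*\|^2$ does not increase when it is above a fixed threshold, and otherwise it increases by a bounded amount. Hence it is bounded. □

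**Lemma 6** *Under the assumptions of Lemma 5, the following statements hold.*

(i) *Every weak cluster point of $\{y_n\}$ belongs to $C$, and every weak cluster point of $\{v^n_{jk}\}$ belongs to $Q_{jk}$.*

(ii) *If $B(w,\varrho)\subset C$, then*
$$\|t_{n+1}-w\|^2\le\|t_n-w\|^2-2\varrho\rho_n\|\xi_n\|+M\tau_n. \tag{12}$$
*If $B(w,\varrho)\subset Q_{jk}$, the same inequality holds with $v^n_{jk}$ and $\eta^n_{jk}$ in place of $t_n$ and $\xi_n$.*

*Proof* The sequences $\epsilon_n$, $\sigma_n$ and $\rho_n^2$ are all $O(\tau_n)$. Lemma 5 therefore gives
$$y_n=t_n+O(\tau_n),\qquad t_{n+1}=y_n-\rho_n\xi_n+O(\tau_n),\qquad v^{n+1}_{jk}=v^n_{jk}-\rho_n\eta^n_{jk}+O(\tau_n). \tag{13}$$
Also, $\tau_n=o(\rho_n)$, $\rho_n\to0$ and $\sum\rho_n=\infty$.

(i) Fix $\varepsilon\in(0,1)$ and let $K=\{c\le\varepsilon\}$. If $y_n\notin K$, then $K\subset\{c<\min\{c(y_n),1\}\}$. By (6) and (13), Lemma 2 applies with $x_n=t_n$, $x_n'=y_n$ and $d_n=\xi_n$. Thus $\operatorname{dist}(y_n,K)\to0$.

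The set $K$ is weakly closed, so it contains every weak cluster point of $\{y_n\}$. Intersecting over $\varepsilon$ gives the claim for $C$. The argument for $Q_{jk}$ is the same, with $x_n=x_n'=v^n_{jk}$.

(ii) If $\xi_n\ne0$, apply (6) with $z=w+\varrho\xi_n$. This shows that $\langle\xi_n,y_n-w\rangle\ge\varrho\|\xi_n\|$ for every $n$. Inequality (12) follows by expanding the square and using (13). The output sets are treated in the same way. □

**Theorem 7** *Let $\Omega\ne\emptyset$ and assume (A1)–(A4). For every selection of separating directions, Algorithm 1 satisfies*
$$t_n\to t^*=P_\Omega\nu(t^*)\qquad\text{and}\qquad v^n_{jk}\to T_jt^*$$
*in norm.*

*Proof* The mapping $S$ is not used at steps with $y_n\notin D$. We add a small term to the squared distance to account for these steps.

If $D\ne H$, choose $B(w,\varrho)\subset C$, and put $W_n=\|t_n-w\|^2$ and $\chi_n=\|\xi_n\|$. If $D=H$, put $W_n=\chi_n=0$ and $\varrho=1$. In both cases, $\chi_n=0$ for $y_n\in D$ and $\chi_n=1$ otherwise. By (12),
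$$W_{n+1}\le W_n-2\varrho\rho_n\chi_n+M\tau_n .$$

Define
$$\Phi_n=\|\mathbf t_n-\mathbf t^*\|^2+\zeta_nW_n.$$
Note that $\zeta_n\to0$ and that $W_n$ is bounded. By (11) and (A4)(iii), we have $\Phi_{n+1}\le\Phi_n-\sigma_n\Delta_n$ for large $n$, where
$$\Delta_n=(1-\mu)a_n^2+2\frac{\tau_n}{\sigma_n}\Psi_n+2\varrho\sqrt{\frac{\rho_n}{\tau_n}}\,\chi_n-2b_n-\omega_n-M\sqrt{\frac{\tau_n}{\rho_n}}. \tag{14}$$
The sequence $b_n$ is bounded, so $\Delta_n$ is bounded below.

Suppose that $\limsup_l\Delta_{n_l}\le0$. The coefficients of $\Psi_n$ and $\chi_n$ in (14) tend to infinity. Hence $\Psi_{n_l}\to0$, and $y_{n_l}\in D$ for large $l$. In particular,
$$y_{n_l}-Sy_{n_l}\to0,\qquad T_jy_{n_l}-v^{n_l}_{jk}\to0.$$

Let $\bar y$ be a weak cluster point of $\{y_{n_l}\}$. Demiclosedness gives $\bar y\in\operatorname{Fix}(S)$. Also, $T_j\bar y$ is a weak cluster point of $\{v^n_{jk}\}$. Lemma 6(i) now yields $\bar y\in\Omega$.

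By (5), $\langle\nu(t^*)-t^*,\bar y-t^*\rangle\le0$ for every such $\bar y$. Since $\{y_n\}$ is bounded, it follows that $\limsup_l b_{n_l}\le0$. Returning to (14), we find that $a_{n_l}\to0$. Then (10) gives $\Phi_{n_l}\to0$.

Lemma 3 shows that $\Phi_n\to0$, and so $\mathbf t_n\to\mathbf t^*$. □

When the sets themselves have interior points, the auxiliary points are exactly feasible most of the time. They then give computable upper bounds on $\operatorname{dist}(T_jy_n,Q_{jk})$.

**Theorem 8** *In the setting of Theorem 7, suppose that $C$ and each $Q_{jk}$ have nonempty interior, and take*
$$\sigma_n=\frac1{n+1},\qquad\tau_n=\frac1{\sqrt n\,\ln(n+1)},\qquad\rho_n=\frac1{\sqrt{n\ln(n+1)}}.$$
*There is a constant $M$ such that, for all large $m$, at least half of the indices $m<n\le2m$ satisfy $y_n\in C$, $v^n_{jk}\in Q_{jk}$ for all $j,k$, and*
$$\|y_n-Sy_n\|+\sum_{j,k}\beta_{jk}\|T_jy_n-v^n_{jk}\|\le M\frac{\ln m}{\sqrt m}. \tag{15}$$

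*Proof* These sequences are admissible in (A4), with $\zeta_n=\sqrt n\,\ln^{3/4}(n+1)/(n+1)$. All sums over $n$ below run over $m<n\le2m$.

Since $\sum_n\sigma_n\le1$, summing (11) gives $\sum_n\tau_n\Psi_n\le M$. The mean of $\Psi_n$ over these indices is therefore $O(\ln m/\sqrt m)$. With a suitable constant, (15) holds at all indices with $y_n\in D$, except for at most $m/4$ of them.

Summing the inequalities of Lemma 6(ii) gives
$$\sum_n\rho_n\Big(\|\xi_n\|+\sum_{j,k}\|\eta^n_{jk}\|\Big)\le M+M\sum_n\tau_n=O\Big(\frac{\sqrt m}{\ln m}\Big).$$
The bracket on the left is at least $1$ whenever one of the stated memberships fails. Hence this happens at only $O(m/\sqrt{\ln m})$ indices, which is at most $m/4$ for large $m$. □

*Remark 2* The resisting-oracle construction of Nemirovsky and Yudin [19] shows that no deterministic method using only separating directions has a uniform residual bound of order $o(m^{-1/2})$, even when the interior balls are fixed and a solution lies in a fixed ball.

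To see this, fix a unit vector $e_0\in\ell^2$. Let $x_1,\dots,x_m$ be the queries to $C$, and let $x_{m+1}$ be the output. When $x_i$ is announced, choose a unit vector $e_i$ orthogonal to $e_0,\dots,e_{i-1}$ and to $x_1,\dots,x_i$. Take $S=I$, $T_1=\langle e_0,\cdot\rangle$, and
$$C=\{x:\langle e_i-e_0,x\rangle\le0,\ 1\le i\le m+1\},\qquad Q_{11}=(-\infty,-(m+1)^{-1/2}].$$
Query $i$ can be answered from $e_0,\dots,e_i$ alone. We have $B(2e_0,1)\subset C$, and $-(m+1)^{-1/2}\sum_{i=0}^{m+1}e_i$ is a solution of norm at most $\sqrt2$. Since $x_{m+1}\perp e_{m+1}$,
$$\operatorname{dist}(x_{m+1},C)+\operatorname{dist}(T_1x_{m+1},Q_{11})\ge(2m+2)^{-1/2}.$$

We now show that solidity cannot be dropped for convex constraints. It is enough to consider problem (2) with $S=I$ and trivial output constraints.

Fix a lower semicontinuous convex function $c:H\to(-\infty,+\infty]$ with $C=\{c\le0\}\ne\emptyset$. A *method* knows $c$ and must approach the set $a+C=\{c(\cdot-a)\le0\}$, where $a\in H$ is unknown. A query $y$ is answered as follows.

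- If $c(y-a)<+\infty$, the method is told $a$ itself. This determines all values and subgradients.
- If $c(y-a)=+\infty$, the method is told so, and it receives some continuous affine function $\ell\le c(\cdot-a)$ with $\ell(y)\ge1$.

An *answering rule* specifies the choice of $\ell$. The queries and the outputs $t_n$ are functions of the earlier answers and of a random seed, and they are measurable in the seed. The normalized slope of $\ell$ satisfies (6) for $c(\cdot-a)$, so Algorithm 1 is such a method when $c$ is solid.

**Theorem 9** *Let $H$ be separable with $\dim H\ge2$. Let $c$ be as above, with $\{c\le1\}$ bounded. This holds, for example, if $c$ is strongly convex.*

(i) *If $c$ is finite and continuous at some point, then Algorithm 1 converges strongly to a point of $a+C$, for every $a$ and every answering rule.*

(ii) *Otherwise, for every method and every $\varepsilon>0$, there are $a\in H$ and an answering rule such that*
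$$\mathbb P\big(\operatorname{dist}(t_n,a+C)\to0\big)<\varepsilon.$$

*Proof* Part (i) follows from Lemma 1 and Theorem 7. In part (ii), the weakly compact convex set $K=\{c\le1\}$ has empty interior.

*Step 1. There is a unit vector $e$ for which the closed convex set $Z=K+\mathbb Re$ has empty interior.*

Take any unit vector $e'$. If it does not have this property, the orthogonal projection of $K$ onto $\{e'\}^\perp$ has nonempty interior $U$ in that subspace. For $u\in U$, write
$$\{s:u+se'\in K\}=[g(u),h(u)].$$
The function $g$ is convex, the function $h$ is concave, and both are bounded. They are therefore continuous on $U$. Since $K$ has no interior point, $g=h$ on $U$, and this function is the restriction of a continuous affine function.

By convexity, every point of $K$ is a limit of points of $K$ lying over $U$. Thus $K$ lies in a closed hyperplane. As $\dim H\ge2$, we can choose $e$ parallel to that hyperplane.

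*Step 2. A countable set of answers.*

Fix $z\in C$. Convexity gives $\{c\le m\}\subset z+m(K-z)$ for every integer $m\ge1$. Hence all sublevel sets of $c$ are weakly compact, and
$$\operatorname{dom}c+\mathbb Re\subset E:=\bigcup_{m\ge1}\big(z+m(Z-z)\big).$$

Let $\tilde c(x)=\inf_{s\in\mathbb R}c(x+se)$. By weak compactness, $\tilde c$ is proper, and its sublevel sets are the closed sets $\{c\le\alpha\}+\mathbb Re$. It is thus convex and lower semicontinuous, so it is the supremum of its continuous affine minorants. It equals $+\infty$ outside $E$. By separability, there are countably many such minorants $\ell_i$ for which the open sets $\{\ell_i>2\}$ cover $H\setminus E$.

Given $b\in H$, answer a query $y\notin b+E$ in the following way. Take the first $i$ with $\ell_i(y-b)>2$, and round the constant term of $x\mapsto\ell_i(x-b)$ down to an integer. This answer is valid simultaneously for all $a\in b+\mathbb Re$. All answers of this form belong to one countable set $\mathcal A$, which does not depend on $b$. Queries in $b+E$ may be answered in any valid way.

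*Step 3. Choice of the translate.*

By Lemma 4, there is a Borel probability measure $\mathbb Q$ with $\mathbb Q(y-E)=0$ for every $y$. For a finite string $\pi$ of answers from $\mathcal A$, including the empty string, let $Y_\pi$ be the random query that follows it. By Fubini's theorem,
$$\int\mathbb P(Y_\pi\in b+E)\,d\mathbb Q(b)=\mathbb E\,\mathbb Q(Y_\pi-E)=0.$$
There are only countably many strings. We can therefore fix $b$ so that, almost surely, no $Y_\pi$ belongs to $b+E$.

With the answers of Step 2, the run of the method is then almost surely the same for all $a\in b+\mathbb Re$. Choose $L>\operatorname{diam}C$. The sets $b+iLe+C$, $i\ge1$, are at positive distances from one another. The events
$$\operatorname{dist}(t_n,\,b+iLe+C)\to0$$
are consequently disjoint, and one of them has probability less than $\varepsilon$. □

## 4 Examples

The examples in this section are verified analytically. The first shows that iteration (4) needs its boundedness assumption.

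**Example 1** Let $H=H_1=\ell^2$, with orthonormal basis $e_0,e_1,\dots$ and coordinates $x(i)$. Take one output set, $T_1=S=I$, $\nu=0$ and $c(x)=\|x\|^2-9$. With modulus $2$, we have $C^n=C$. In (4), choose
$$\beta_{11}=\hat\tau=\hat\rho_n=1,\qquad\gamma_n=\delta_n=\tfrac12,\qquad\theta_n=0,\qquad t_0=t_1=0,$$
and any $\sigma_n\in(0,\frac12)$ with $\sigma_n\to0$ and $\sum\sigma_n=\infty$.

*There are a continuous strongly convex function $q=q_{11}$ and a selection of its subgradients for which $\Omega$ has an interior point, but the iterates of (4) satisfy $\operatorname{dist}(t_n,\Omega)\ge\frac14$ for all $n$.*

We take
$$q(x)=\tfrac18\|x\|^2+1-x(0)+\sup_{i\ge1}(-x(i))+\sum_{i\ge1}\psi_i(x(i)),$$
where
$$\psi_i(s)=\max\{\exp(K_i(s-h_i))-1,\,0\}.$$
The numbers $K_i\ge1$ and $h_i\ge\frac1{96}$ are chosen below. The sum is locally finite, so $q$ is continuous and $\frac14$-strongly convex. We have $q(2e_0)=-\frac12$, so $2e_0$ is an interior point of $\Omega$. The supremum is nonnegative on $\ell^2$, so $\Omega\subset\{x:x(0)\ge1\}$. It therefore suffices to keep $\|t_n\|\le\frac34$.

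At such a point, let $\xi\in\partial q(t_n)$. The relaxed ball has centre $t_n-4\xi$, and
$$\operatorname{dist}(t_n,Q^n_{11})=\frac{2q(t_n)}{\|\xi\|+\sqrt{\|\xi\|^2-q(t_n)/2}}\le\|t_n-2e_0\|\le\tfrac{11}4.$$
In particular, $w_n\in C$, and (4) reduces to
$$t_{n+1}=(1-\sigma_n)t_n-s_n\xi,\qquad\frac{q(t_n)}{4\|\xi\|^2}\le s_n\le\frac{q(t_n)}{2\|\xi\|^2}. \tag{16}$$

Say that *stage $i$ starts at time $n$* if $\|t_n\|\le\frac14$, all coordinates of $t_n$ are nonnegative, $t_n(l)<h_l$ for $1\le l<i$, and $t_n(l)=0$ for $l\ge i$. Stage $1$ starts at time $1$.

Suppose that stage $i$ starts at time $n$. Select $\xi=\frac14t_n-e_0-e_i\in\partial q(t_n)$. Then
$$\tfrac34\le q(t_n)\le\tfrac{129}{128},\qquad\tfrac{15}8\le\|\xi\|^2\le2+\tfrac1{256},$$
so $\frac1{12}\le s_n\le\frac13$. The next iterate is
$$x:=t_{n+1}=(1-\sigma_n-s_n/4)\,t_n+s_n(e_0+e_i),$$
and it satisfies $\|x\|<\frac34$.

Put $\Pi_m=\prod_{l=n+1}^{m-1}(1-\sigma_l)$, and let $n'$ be the first index with $\Pi_{n'}\le\frac14$. Then $\Pi_{n'}>\frac18$. Choose
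$$\Pi_{n'}s_n<h_i<\Pi_{n'-1}s_n,$$
which ensures that $h_i>\frac1{96}$.

For $n<m<n'$, select $\xi=\frac14t_m-e_0+\psi_i'(t_m(i))e_i$. As long as $\|t_m\|\le\frac34$ and $t_m(i)>h_i$, this is a subgradient, and (16) gives $s_m\|\xi\|\le1/K_i$ and $s_m\le1/K_i^2$. Such a step multiplies coordinates $1,\dots,i-1$ by a factor in $(0,1)$. It keeps coordinate $0$ nonnegative and leaves the coordinates beyond $i$ equal to zero.

The interval $n<m\le n'$ is finite, and the inequalities $\|x\|<\frac34$ and $\Pi_{n'-1}s_n>h_i$ are strict. If $K_i$ is large enough, induction on $m$ therefore shows that the two conditions persist for $m<n'$, and that
$$\|t_m-\Pi_mx\|\le(m-n)/K_i\qquad(n<m\le n').$$
After increasing $K_i$ if necessary, we obtain $\|t_{n'}\|\le\frac14$ and $0<t_{n'}(i)<h_i$. Thus stage $i+1$ starts at time $n'$.

The terms $\psi_l$ with $l>i$ vanish near all iterates constructed so far, so later choices do not alter these iterates. This proves the claim. By Theorem 7, Algorithm 1 converges strongly on the same problem.

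**Example 2** This example shows the role of the auxiliary points. In $\mathbb R^2$, let $T_1=S=I$. Let $C$ and $Q_{11}$ be the unit discs centred at $(0,-1)$ and $(0,1)$, described as in Lemma 1(iv). Then $\Omega=\{0\}$. Take $\nu\equiv(1,0)$.

At the point $(1,0)$, the vectors $\xi=(0,1)$ and $\eta=(0,-1)$ are separating directions for the two discs, and they cancel. The direct iteration
$$t_{n+1}=\sigma_n\nu(t_n)+(1-\sigma_n)t_n-\rho_n(\xi_n+\eta_n),$$
with both directions taken at $t_n$, can therefore remain at $(1,0)$ forever. Algorithm 1 converges to $0$ for every selection of directions, and Theorem 8 applies.

**Example 3** Given data $b\in(0,\infty)^m$ and a tolerance $\alpha\ge0$, consider the Kullback–Leibler constraint function
$$q(y)=\sum_{i=1}^m\Big(y_i-b_i-b_i\ln\frac{y_i}{b_i}\Big)-\alpha\qquad\big(y\in(0,\infty)^m\big),$$
with $q=+\infty$ elsewhere. It is not strongly convex, its gradient is unbounded on bounded subsets of its domain, and it has no subgradient outside that domain. It is nevertheless solid, by Lemma 1(ii).

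At an infeasible point with positive coordinates, the normalized gradient is a separating direction. At a point with $y_i\le0$, the vector $-e_i$ is one. Theorem 7 therefore covers output constraints of this form.

## 5 Conclusion

For the consistent split feasibility problem with multiple output sets and a demicontractive mapping $S$ with $I-S$ demiclosed at zero, the viscosity solution can be reached in norm from separating directions alone. Strong convexity, subdifferentiability and boundedness of subgradients can all be replaced by solidity of each constraint function. For convex constraints, this condition is exact in the setting of Theorem 9.

The new algorithm stores one additional vector per output set and uses preset step lengths. We have not compared it numerically with (4), and we do not claim that it is faster on problems where both apply.
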